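# The Batch Complexity of Minimax Optimal Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** How often must Thompson Sampling stop for feedback if it is to remain minimax optimal? For $N$ arms and horizon $T$, Karbasi, Mirrokni and Shadravan (2021) obtained regret $O(\sqrt{NT})$ from the clipped samplers MOTS and MOTS-J with $O(N\log T)$ batches. We show that the optimal expected number of batches for these samplers, over all adaptive schedules, is $\Theta(N+\log\log T)$. With $M\ll N$ batches, their worst-case regret grows by a power of $N/M$. Our optimal schedule also keeps the Lai–Robbins constant of MOTS-J. The minimax optimal variants ExpTS$^+$ and $\epsilon$-TS need $\Omega(N)$ batches as well. Finally, we construct a sampler that escapes these bounds: it has regret $O(\sqrt{NT})$ with $O(\log^3T)$ batches, however many arms there are.

## 1 Introduction

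In many experiments it is cheap to run actions side by side and slow to wait for their outcomes. Thompson Sampling (TS) looks well suited to this situation, because repeated draws from a frozen posterior spread a batch over several arms.

Karbasi et al. (2021) studied a doubling rule that closes a batch whenever the play count of some arm reaches a power of two. The rule uses $O(N\log T)$ batches. Combined with the samplers MOTS and MOTS-J of Jin et al. (2021), it gives the policies B-MOTS and B-MOTS-J, which have minimax optimal regret. In their simulations of the rule, the number of batches grows linearly in $N$.

This leaves open whether the factors $N$ and $\log T$ are required by the sampler or are only a cost of the rule. General lower bounds cannot decide the matter, since elimination algorithms are nearly minimax optimal with $O(\log\log T)$ batches for every $N$. We therefore fix the sampler and optimize over all schedules.

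- For MOTS and MOTS-J, every schedule with regret $O(\sqrt{NT})$ uses $\Omega(N+\log\log T)$ batches in expectation. Using polynomially fewer than $N$ batches costs a polynomial factor in regret (Theorem 4.1).
- A quota schedule attains regret $O(\sqrt{NT})$ with $O(N+\log\log T)$ expected batches, uniformly over instances. It also retains the asymptotic regret constants of the sequential algorithms (Theorem 4.2).
- ExpTS$^+$ and $\epsilon$-TS also need $\Omega(N)$ batches for minimax regret (Theorem 5.1).
- A new sampler, whose arms still draw independently from their own data, is minimax optimal on a static grid of $O(\log^3T)$ batches (Theorem 6.1).

The main lower bound comes from the device that makes MOTS minimax optimal. Clipping puts an atom at the top of each sampling distribution. Once arms have been played on the order of $T/N$ times, this atom has constant mass, and a few arms take almost all of a batch. For the upper bound we show the reverse at smaller counts: when one arm exhausts its quota, the arms that resemble it advance in the same batch.

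## 2 Related Work

Gaussian TS has worst-case regret of order $\sqrt{NT\log N}$ (Agrawal and Goyal, 2017). We know of two published ways to remove the logarithm. MOTS and MOTS-J (Jin et al., 2021) *clip* each sample at the MOSS index of Audibert and Bubeck (2009). ExpTS$^+$ (Jin et al., 2022) and $\epsilon$-TS (Jin et al., 2023) *thin* the samples, so that most arms report only their empirical mean.

The closest work is Karbasi et al. (2021), whose $O(N\log T)$ is the best batch bound we know for a minimax optimal variant of TS. Kalkanlı and Özgür (2021) obtain regret $O(\sqrt{NT\log T})$ with $O(N\log T)$ batches, and with $O(N\log\log T)$ expected batches on each fixed instance. Karpov and Zhang (2021) obtain regret $O(\sqrt{T\log T})$ with $O(\log\log T)$ batches for two arms.

For unrestricted policies, $\Theta(\log\log T)$ batches are necessary and sufficient for nearly minimax regret (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). Huang et al. (2026) prove a batch lower bound that is nearly linear in $N$ for policies with logarithmic memory. Our schedules have unlimited memory.

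We borrow several ideas. Our quotas are a per-arm version of the doubly exponential grids in the work on unrestricted policies, and they are reset after each batch as in Kalkanlı and Özgür. The $\log\log T$ lower bound is the known argument, repeated for expected batch counts. Our regret proofs use the odds inequality of Agrawal and Goyal, the MOSS decomposition as in Jin et al. (2021), and a truncation of the odds as in Jin et al. (2022). The new parts are the lower bounds linear in $N$, the count of batches in Appendix C.3, and the sampler of Section 6.

## 3 Preliminaries and Problem Formulation

**Stochastic Multi-Armed Bandit.** There are $N\ge2$ arms and a known horizon $T\ge2N$. Write $n=T/N$. Arm $a$ has i.i.d. 1-sub-Gaussian rewards with mean $\mu_a$ and gap $\Delta_a=\max_b\mu_b-\mu_a$. If $a(t)$ is the arm played in round $t$, the regret is $\mathcal R(T)=\mathbb E\sum_t\Delta_{a(t)}$. Let $\mathcal R^*$ be its supremum over instances with means in $[0,1]$.

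**Batch Bandit.** Rewards are revealed only when a batch closes. The first batch plays every arm once. The *count* $k_a=k_a(t)$ is the number of rewards of arm $a$ revealed before round $t$, and $\hat\mu_a$ is their average. Let $K_a(t)$ be the number of plays of $a$ in rounds $1,\dots,t$.

In every later round, each arm independently draws a sample $\theta_a$ from a law determined by $(\hat\mu_a,k_a,N,T)$, and an arm with the largest sample is played. We call this family of laws the *sampler*.

After each round, the *schedule* decides whether to close the batch. It may use the revealed rewards, all samples and actions so far, and its own randomness. Let $M$ be the number of batches. Let $M_0$ be the expectation of $M$ on the instance $\nu_0$ in which all rewards are $\mathcal N(0,1)$.

**Clipped Samplers.** MOTS and MOTS-J use
$$\theta_a=\hat\mu_a+\frac{\min\{Z_a,\beta(k_a)\}}{\sqrt{k_a}},\qquad \beta(k)=\sqrt{\alpha\ln^+(n/k)},\tag{1}$$
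where the $Z_a$ are fresh copies of a symmetric variable with tail $Q(x)=\Pr(Z>x)$.

- For MOTS, $Z\sim\mathcal N(0,1/\rho)$ with $\rho\in(1/2,1)$, and $\alpha\ge4$.
- For MOTS-J, $Q(x)=\frac12e^{-x^2/2}$ for $x\ge0$, and $\alpha>2$. Here we set $\rho=1$.

In both cases $\alpha\rho>2$, and
$$\frac{c}{1+x}e^{-\rho x^2/2}\le Q(x)\le\frac12e^{-\rho x^2/2}\qquad(x\ge0).\tag{2}$$
The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $\alpha$ and $\rho$ unless stated otherwise.

## 4 Batch Complexity of Clipped Thompson Sampling

**A Lower Bound for Every Schedule.**

**Theorem 4.1.** *Run MOTS or MOTS-J with any schedule. If $\mathcal R^*\le r\sqrt{NT}$, where $2\le r\le c\sqrt n$, then*
$$M_0\ge\frac{cN}{r^{3\alpha\rho}\ln^{3/2}r}\qquad\text{and}\qquad M_0\ge c\ln\frac{\ln n}{\ln r}.$$
*In particular, every schedule with $M_0\le cN$ has*
$$\mathcal R^*\ge c\min\Big\{T,\ \sqrt{NT}\,(N/M_0)^{1/(4\alpha\rho)}\Big\}.$$

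Appendix B.1 contains the proof. For example, if $T=N^2$, then polylogarithmically many batches cost these samplers a factor $N^{\Omega(1)}$ in regret.

**A Matching Schedule.** Fix $r\in[1,\sqrt n]$. The main case is $r=1$. Put
$$H=r^2n,\qquad \phi(k)=\big\lceil\max\{k,\,H^{1/3}k^{2/3}\}\big\rceil,\qquad m=\Big\lceil\sqrt{\tfrac{\ln\ln T}{N}}\Big\rceil,\qquad d=\Big\lceil\tfrac{\ln T}{m}\Big\rceil .$$

> **Algorithm 1: Quota schedule**
>
> Play each arm once and close the batch. Then, for $t=N+1,\dots,T$:
> 1. Draw the samples (1) and play an arm $a$ with the largest sample.
> 2. Close the batch if $a$ has been played $\phi(k_a)$ times in it (*quota*), or if $K_a(t)\in\{d,2d,\dots,m^2d\}$ (*checkpoint*).

Like the doubling rule, this schedule looks only at play counts. The checkpoints are needed only for the asymptotic constant.

**Theorem 4.2.** *On every instance, Algorithm 1 with $r=1$ satisfies*
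$$\mathbb EM=O(N+\log\log T),\qquad \mathcal R(T)=O\Big(\sqrt{NT}+\sum_a\Delta_a\Big),\qquad \limsup_{T\to\infty}\frac{\mathcal R(T)}{\ln T}\le\sum_{a:\Delta_a>0}\frac2{\rho\Delta_a}.$$
*For general $r$, it satisfies $\mathbb EM=O(Nr^{-c}+\log T)$ and $\mathcal R(T)=O(r\sqrt{NT}+\sum_a\Delta_a)$.*

Appendix C contains the proof. For MOTS-J with unit-variance Gaussian rewards, the asymptotic constant is the optimal one of Lai and Robbins (1985). The bound for general $r$ shows that the trade-off in Theorem 4.1 is indeed polynomial.

Since $\ln\ln T\le\ln\ln n+O(N)$ for $n\ge e$, the two theorems give the batch complexity.

**Corollary 4.3.** *Fix a sufficiently large constant $r$, and let $T\ge Cr^2N$. Among schedules under which MOTS or MOTS-J has $\mathcal R^*\le r\sqrt{NT}$, the smallest worst-case value of $\mathbb EM$ is $\Theta_r(N+\log\log T)$.*

**Remark 4.4.** A single arm can exhaust its quota on the order of $\log\log n$ times, so counting arm by arm gives only $O(N\log\log T)$. Turning this product into a sum is the main work of the proof.

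## 5 Batch Complexity of Thinned Thompson Sampling

A sampler is *$\epsilon$-thinned* if each arm reports $\hat\mu_a$ with probability $1-\epsilon$, and otherwise draws from an arbitrary law. ExpTS$^+$ and the minimax optimal version of $\epsilon$-TS have $\epsilon=1/N$.

**Theorem 5.1.** *Run an $\epsilon$-thinned sampler with any schedule such that $M_0\le cN$. If $1/N\le\epsilon\le1/48$, then*
$$\mathcal R^*\ge c\min\Big\{T,\sqrt{\epsilon^{-1}T\ln(N/M_0)}\Big\}.$$
*If the draws come from $\mathcal N(\hat\mu_a,1/k_a)$, then for every $\epsilon\in[1/N,1]$,*
$$\mathcal R^*\ge c\min\Big\{T,\sqrt{NT\ln\ln(N/M_0)}\Big\}.$$

Appendix B.2 contains the proof. For large $T/N$, both algorithms therefore need $\Omega(N)$ batches to remain minimax optimal. Retuning $\epsilon$ in Gaussian $\epsilon$-TS does not avoid this.

## 6 A Minimax Optimal Sampler with Polylogarithmically Many Batches

One might now suspect that every minimax optimal sampler needs $\Omega(N)$ batches. The following example shows otherwise. It thins MOTS at a rate that depends on the count, and it uses a pessimistic default value. Let
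$$\lambda=\sqrt{8\ln T},\qquad \ell=\lambda\ln T,\qquad \epsilon_k=\min\Big\{1,\ \ell\sqrt{\tfrac k{NT}}\Big\},\qquad L=\Big\lceil\frac T{16\ell^2}\Big\rceil .$$

> **Algorithm 2: Count-thinned MOTS**
>
> *Sampler.* Let $f_a=\hat\mu_a-2\lambda/\sqrt{k_a}$. With probability $\epsilon_{k_a}$, arm $a$ is *awake* and reports the larger of $f_a$ and a MOTS sample (1). Otherwise it reports $f_a$.
>
> *Schedule.* The batch that begins after round $N+s$ has length $\min\{1+\lfloor s/4\rfloor,L\}$.

**Theorem 6.1.** *For $N\ge\ln T$, Algorithm 2 uses $O(\log^3T)$ static batches and has $\mathcal R(T)=O(\sqrt{NT}+\sum_a\Delta_a)$.*

Appendix D contains the proof. For $N<\ln T$, Algorithm 1 already uses $O(\log T)$ expected batches. We do not claim asymptotic optimality for Algorithm 2.

## 7 Conclusion

The $O(N\log T)$ batch bound for B-MOTS and B-MOTS-J can be improved to $\Theta(N+\log\log T)$ in expectation, and no schedule improves it further. Thinning has the same linear cost in $N$ as clipping, although a redesigned sampler avoids it. The exponents in our upper and lower trade-offs for growing $r$ do not match, and we have not determined the fewest batches achievable by an arbitrary minimax optimal sampler. Our constants are not optimized, and we report no experiments.

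## References

- S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *J. ACM*, 2017.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
- R. Huang, Z. Lyu, X. Zhu and Z. Huang. Few batches or little memory, but not both. arXiv:2603.13742, 2026.
- T. Jin, P. Xu, J. Shi, X. Xiao and Q. Gu. MOTS: Minimax optimal Thompson sampling. *ICML*, 2021.
- T. Jin, P. Xu, X. Xiao and A. Anandkumar. Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. *NeurIPS*, 2022.
- T. Jin, X. Yang, X. Xiao and P. Xu. Thompson sampling with less exploration is fast and optimal. *ICML*, 2023.
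- C. Kalkanlı and A. Özgür. Batched Thompson sampling. *NeurIPS*, 2021.
- A. Karbasi, V. Mirrokni and M. Shadravan. Parallelizing Thompson sampling. *NeurIPS*, 2021.
- N. Karpov and Q. Zhang. Batched Thompson sampling for multi-armed bandits. arXiv:2108.06812, 2021.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.

# Appendices

## A Notations and Definitions

Draw all rewards in advance, as a table with one row per arm. Let $\hat\mu_{a,k}$ be the average of the first $k$ entries of row $a$, and let $\xi_{a,k}=\sqrt k(\hat\mu_{a,k}-\mu_a)$. Let $p_a=p_a(t)$ be the probability of playing $a$ in round $t$, given the table and the past. It is constant within each batch after the first.

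**Lemma A.1.** *For $x>0$, $z\ge0$ and either choice of sign,*
$$\Pr(\exists k\in[x,2x]:\pm\xi_{a,k}\ge z)\le2(1+z^2)e^{-z^2/2}.$$

*Proof.* The claim is trivial for $z<1$. Otherwise, cover $[x,2x]$ by $J=\lceil z^2\rceil$ intervals of the form $[s,(1+1/J)s]$. Centered 1-sub-Gaussian sums satisfy $\Pr(\max_{k\le K}S_k\ge y)\le e^{-y^2/(2K)}$ (Lattimore and Szepesvári, 2020, Theorem 9.2). Hence each interval contributes at most $e^{-z^2/(2+2/J)}\le e^{1/2}e^{-z^2/2}$. ∎

**Lemma A.2.** *Fix a round and arms $a\ne b$. If $\Pr(\theta_a\ge y)\le G\Pr(\theta_b>y)+\eta$ for all $y$, then $p_a\le2Gp_b+2\eta$.*

*Proof.* Let $Y=\max_{e\ne b}\theta_e$, and let $\theta_a'$ be an independent copy of $\theta_a$. The hypothesis at $y=Y$ gives $\Pr(\theta_a'\ge Y)\le Gp_b+\eta$. By symmetry between $\theta_a$ and $\theta'_a$, the left side is at least
$$\tfrac12\Pr\big(\max\{\theta_a,\theta_a'\}\ge\theta_e\text{ for all }e\ne a,b\big)\ge p_a/2.\qquad∎$$

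## B Lower Bounds

Let $\nu_{a,\Delta}$ be the instance obtained from $\nu_0$ by raising the mean of arm $a$ to $\Delta$.

### B.1 Proof of Theorem 4.1

Put $R=r\sqrt{NT}$. For non-integer $t$, read $k_a(t)$ as $k_a(\lceil t\rceil)$.

**Lemma B.1.** *Let $k>0$ and $N<t\le T$, with $t\ge400R\sqrt k$. Under $\nu_0$, the expected number of arms with $k_a(t)<k$ is at most $1+N/10$.*

*Proof.* We may assume that $k>1$ and that $t$ is an integer. Let $\Delta=1/(10\sqrt k)$ and
$$E_a=\{k_a(t)<k,\ K_a(t)\le t/2\}.$$
Under $\nu_{a,\Delta}$, this event forces regret at least $\Delta t/2\ge20R$, so its probability is at most $1/20$.

The event depends on row $a$ only through its first $\lceil k\rceil-1$ entries. By Pinsker's inequality, its probability under $\nu_0$ is at most $1/20+\Delta\sqrt k/2=1/10$. Sum over $a$, and note that at most one arm has $K_a(t)>t/2$. ∎

From now on we work under $\nu_0$.

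**Many arms must be played while their counts are large.** Set
$$k_2=\frac n{(400r)^2},\qquad t_1=\Big\lceil\frac{Nk_2}{20}\Big\rceil,\qquad k_1=\Big(\frac{t_1}{400R}\Big)^2\ge\frac{cn}{r^6}.$$
The restriction on $r$ ensures that $k_2\ge40$, so $t_1>N$.

Call an arm *busy* if it is played at least $k_2/2$ times while its count is at least $k_1$. Apply Lemma B.1 with $(k,t)=(k_1,t_1)$ and with $(k,t)=(k_2,T)$. In addition, at most $N/10$ arms are played more than $k_2/2$ times before round $t_1$. Every arm outside these three exceptional sets is busy. The expected number of busy arms is therefore at least $0.7N-2$.

**A batch serves few of them.** An arm with count at least $k_1$ reports its ceiling $\hat\mu_a+\beta(k_a)/\sqrt{k_a}$ with probability at least
$$q=Q(\beta(k_1))\ge c\,r^{-3\alpha\rho}/\sqrt{\ln r}.$$
Let $J=\lceil q^{-1}\ln(20n/k_2)\rceil\le Cq^{-1}\ln r$. In each batch, rank the arms with count at least $k_1$ by their ceilings, which are almost surely distinct. Call the highest $J$ of them the *front*.

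A ranked arm outside the front can be played only if no front arm reports its ceiling. Over the whole horizon, the expected number of such plays is at most $T(1-q)^J\le Nk_2/20$. So, in expectation, at most $N/10$ busy arms are never in a front.

At most $JM$ arms are ever in a front. Hence $JM_0\ge0.6N-2$. Together with $M_0\ge1$, this proves the first bound.

**The doubly logarithmic term.** For $t\in[400R,T]$, apply Lemma B.1 with $k=(t/400R)^2$. Since $1+N/10\le0.6N$, Markov's inequality shows that, with probability at least $1/5$, more than $N/4$ arms have count at least $k$. In that case a batch closed in the interval $(t^2/(\Gamma T),t)$, where $\Gamma=(800r)^2$.

The times $t=T\Gamma^{1-2^i}$, $i\ge0$, give disjoint intervals. They are at least $400R$ whenever $\Gamma^{2^i}\le\sqrt n$. Thus $M_0\ge\frac15\log_2(\ln n/(2\ln\Gamma))$. Since $\ln\Gamma\le22\ln r$ and $M_0\ge1$, the second bound follows.

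For the final assertion, take $r$ to be a small constant times $\min\{\sqrt n,(N/M_0)^{1/(4\alpha\rho)}\}$. If $r\ge2$, the first bound rules out $\mathcal R^*\le r\sqrt{NT}$. Otherwise $n$ is bounded, and the first batch alone costs $N-1\ge cT$ on $\nu_{1,1}$. ∎

### B.2 Proof of Theorem 5.1

The *leader* of a batch is the arm with the highest empirical mean at its start. Under $\nu_0$, some arm $a$ is ever a leader with probability at most $M_0/N$. Put
$$k_0=24\epsilon T\le T/2,\qquad \Lambda=\ln(N/M_0),\qquad \Delta^2=\min\{1,\Lambda/(2k_0)\}.$$
Let $F$ be the event that $a$ leads some batch while its count is at most $k_0$. This event depends on row $a$ only through its first $\lfloor k_0\rfloor$ entries. Data processing for relative entropy gives
$$\Pr\nolimits_{\nu_{a,\Delta}}(F)\,\Lambda-\ln2\le k_0\Delta^2/2\le\Lambda/4.$$
For $N/M_0\ge16$, the event $F$ therefore has probability at most $1/2$ under $\nu_{a,\Delta}$.

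When $a$ is not the leader, it can be played only if it or the leader makes a random draw. So the number $X$ of such plays, including the initial one, has expectation at most $1+2\epsilon T\le k_0/8$.

With probability at least $3/8$, then, $F$ fails and $X\le k_0$. On this event $a$ never leads and is played at most $T/2$ times. The regret is at least $3\Delta T/16$, which proves the first bound.

For the second bound, let $g=N\epsilon$. If $g\le\sqrt\Lambda$, the first bound applies and is stronger. Otherwise $g$ is large, and we use the deterministic instance of Agrawal and Goyal (2017). Arm 1 always pays $\Delta=\min\{1,\sqrt{\ln g/(2n)}\}$, and the other arms pay $0$.

In each round after the first batch, at least $N/4$ suboptimal arms have count at most $2n$. Each of them reports more than $\Delta$ with probability at least $\epsilon\Pr(\mathcal N(0,1)>\sqrt{\ln g})\ge1/N$. Arm 1 reports at most $\Delta$ with probability at least $1/2$. So a suboptimal arm is played with probability at least $(1-e^{-1/4})/2$. The regret is at least $c\Delta T$, and $\ln g\ge\frac12\ln\Lambda$. ∎

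## C Analysis of the Quota Schedule

Let arm 1 be optimal. Let $\Theta_t$ be the largest sample in round $t$, and let
$$D=\max_{k\le T}\frac{(-\xi_{1,k}-\beta(k))^+}{\sqrt k}.$$
The ceiling of arm 1 is then always at least $\mu_1-D$.

For $0\le j\le\log_2T$, let $I_j$ be the set of counts $k\le T$ in $[2^j,2^{j+1})$. Put
$$X_{a,j}=\max_{k\in I_j}\xi_{a,k},\qquad Y_j=\max_{k\in I_j}(-\xi_{1,k}),\qquad \beta_j=\beta(2^j),\qquad v_j=\sqrt{2^j/H}.$$

Let $h=(1-Q)/Q$. By (2), $h(s)\le e^{-\rho s^2/2}$ for $s\le0$, and $h(s)\le C(1+s)e^{s^2/2}$ for $s\ge0$.

Condition on the table and the past, and let $k=k_1(t)$. For $x>D$, arm 1 reports more than $\mu_1-x$ with probability $Q(-\xi_{1,k}-x\sqrt k)$. It is played if it does so and no other arm does. Independence of the samples gives the odds inequality
$$\Pr(\Theta_t\le\mu_1-x)\le p_1(t)\,h(-\xi_{1,k}-x\sqrt k)\qquad(x>D).\tag{3}$$

### C.1 Problem-independent Regret Bound

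We have $D\le\sum_j2^{-j/2}(Y_j-\beta_{j+1})^+$. By Lemma A.1 and $\alpha>2$,
$$\mathbb E(Y_j-\beta_{j+1})^+\le Ce^{-\beta_{j+1}^2/3}\le C\min\{1,(2^j/n)^{2/3}\}.$$
Hence $\mathbb ED\le C/\sqrt n$.

With $x_0=H^{-1/2}$, split the regret of a round $t>N$ as
$$\Delta_{a(t)}\le D+2x_0+(\Theta_t-\mu_{a(t)}-x_0)^++(\mu_1-D-x_0-\Theta_t)^+ .$$
If the played arm $a$ has count in $I_j$, the third term is at most $2^{-j/2}O_{a,j}$, where
$$O_{a,j}=(X_{a,j}+\beta_j-v_j)^+.$$
If $k_1(t)\in I_j$, integrate (3) over $x>D+x_0$ and substitute $s=-\xi_{1,k}-x\sqrt k$. The conditional expectation of the fourth term is then at most $p_1(t)2^{-j/2}S_j$, where
$$S_j=\int_{-\infty}^{\min\{\beta_j,\,Y_j-v_j\}}h(s)\,ds .$$

Both $\mathbb EO_{a,j}$ and $\mathbb ES_j$ are at most $C(1+\beta_j)^4e^{-cv_j^2}$. Indeed:

- For $v_j\le1$, this follows from Lemma A.1, which gives $h(s)\Pr(Y_j\ge s)\le C(1+s)^3$ for $s\ge0$.
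- For $v_j>1$, we have $\beta_j=0$. Lemma A.1 bounds $\mathbb EO_{a,j}$ directly, and $\mathbb ES_j\le\int_{-\infty}^{-v_j/2}h+C\Pr(Y_j>v_j/2)$.

Since $\phi(2^j)2^{-j/2}\le2\sqrt H\max\{v_j,v_j^{1/3}\}$ and $\beta_j^2\le2\alpha\ln^+(1/v_j)$, we obtain
$$\sum_j\phi(2^j)\,2^{-j/2}\,\mathbb E[O_{a,j}+S_j]\le C\sqrt H.\tag{4}$$

An arm is played at most $2^j+\phi(2^{j+1})\le3\phi(2^j)$ times while its count lies in $I_j$. Given the table, the same number therefore bounds the expectation of $\sum_tp_1(t)\mathbb I\{k_1(t)\in I_j\}$. Summing over rounds gives
$$\mathcal R(T)\le\sum_a\Delta_a+\frac{CT}{\sqrt n}+CN\sqrt H=O\Big(r\sqrt{NT}+\sum_a\Delta_a\Big).\qquad∎$$

### C.2 Asymptotic Regret Bound

Fix the instance and a number $\gamma>0$ smaller than half of every positive gap. In this subsection constants may depend on both.

As $T\to\infty$, we have $m\to\infty$ and $d=o(\ln T)$. An arm is played at most $\psi(k)$ times while its count equals $k$, where $\psi(k)=d$ for $k<m^2d$ and $\psi(k)=T$ otherwise. Since $m^2d\ge m\ln T$,
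$$\sum_k\psi(k)e^{-c'k}=o(\ln T)\qquad\text{for every fixed }c'>0.\tag{5}$$

**Rounds with $\Theta_t\le\mu_1-\gamma$.** We have
$$\Pr(D\ge\gamma)\le\sum_ke^{-(\beta(k)+\gamma\sqrt k)^2/2}\le\sum_k\frac kn\,e^{-\gamma^2k/2}=O(1/T).$$
So this event contributes $O(1)$ rounds in expectation. On $\{D<\gamma\}$, inequality (3) bounds the expected number of rounds by $\sum_k\psi(k)\,\mathbb Eh(-\xi_{1,k}-\gamma\sqrt k)$.

Put $v=\gamma\sqrt k\ge\gamma$. Split at $-\xi_{1,k}=v/2$ and at $-\xi_{1,k}=v$, and integrate the bound on $h$ by parts on the last range. This gives
$$\mathbb Eh(-\xi_{1,k}-v)\le h(-v/2)+e^{-v^2/8}+Ce^{-v^2/2}\Big(1+\int_0^\infty(1+s)^2e^{-sv}ds\Big)\le Ce^{-ck}.$$
By (5), there are $o(\ln T)$ such rounds in expectation.

**Plays of a suboptimal arm $a$ with $\theta_a>\mu_1-\gamma$.** Let $k^*=2\ln T/(\rho(\Delta_a-2\gamma)^2)$. For large $T$ we have $k^*<m^2d$.

- At most $k^*+d$ plays occur at counts below $k^*$.
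- Plays with $\hat\mu_a>\mu_a+\gamma$ number at most $\sum_k\psi(k)e^{-\gamma^2k/2}=o(\ln T)$ in expectation.
- In every other round, $\Pr(\theta_a>\mu_1-\gamma)\le Q(\sqrt{k^*}(\Delta_a-2\gamma))\le1/T$.

Multiply by $\Delta_a$, sum over the arms, and let $\gamma\to0$. ∎

### C.3 Number of Batches

Checkpoints close at most $Nm^2\le2N+2\ln\ln T$ batches. It remains to count the batches in which some arm $a$ reaches its quota. We then say that $a$ *fills* the batch at *level* $u(k_a)$, where $u(k)=\ln(H/k)$. For $u=u(k)\ge0$,
$$ke^{u/3}=He^{-2u/3}\le\phi(k),\qquad k+\phi(k)\le4He^{-2u/3}.\tag{6}$$

Let $U_0$ be a sufficiently large constant, and fix $U\ge U_0$. Write $\kappa=He^{-U}$ and $A_a(t)=\sum_{s\le t}p_a(s)$. Call arm $a$ *balanced* if, at all times,
$$K_a\le2A_a+U\qquad\text{and}\qquad A_a\le2K_a+2U.$$
Both $e^{K_a-2A_a}$ and $e^{A_a/2-K_a}$ are supermartingales. By the maximal inequality, an arm is unbalanced with probability at most $2e^{-U}$.

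Consider a batch of length $L$ other than the first. If $b$ is balanced and has $K_b$ plays in total at the end of the batch, then
$$Lp_b\le4UK_b.\tag{7}$$
If $a$ is balanced and fills the batch at level at least $U$, then $\phi(k_a)\le2(4Uk_a+Lp_a)+U$. By (6), this gives
$$Lp_a\ge\phi(k_a)/4.\tag{8}$$

The first lemma treats windows of levels of constant width. Put $w=\ln(H/n)=2\ln r$.

**Lemma C.1.** *There is a constant $\delta>0$ with the following property. For $U\ge\max\{U_0,5w/4\}$, the expected number of batches filled at a level in $[U,U+\delta]$ is at most $C(1+Ne^{-cU})$.*

*Proof.* We choose $\delta$ small first and $U_0$ large afterwards. Call an arm *regular* if it is balanced and $|\xi_{a,k}|\le\delta\sqrt{U+|u(k)|}$ for all $k$. Summing Lemma A.1 over dyadic intervals shows that an arm is irregular with probability at most $Ce^{-cU}$.

By (6), an arm that fills a batch in this window ends with count above $\kappa$. So it does this at most once, and irregular arms fill at most $CNe^{-cU}$ of these batches in expectation. Also, at most $Ne^{-U/6}$ batches are longer than $ne^{U/6}$.

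Let $a_1,\dots,a_J$ fill the remaining batches, in time order. It suffices to prove that $J\le C$. Put
$$\eta=e^{w-U},\qquad s_0=\sqrt{2(U-w)/\rho}\le2\sqrt U,$$
so that $Q(s_0)\le\eta$. By (6) and (8), each $a_i$ has probability at least $4\eta$ in the batch that it fills.

*Step 1: successive means decrease by at least $\delta\sqrt{U/\kappa}$.* Consider the batch filled by $a=a_i$, and let $b=a_{i+1}$. Let $V=u(k_b)\ge U$ be the level of $b$ in this batch. Suppose that $\mu_b\ge\mu_a-\delta\sqrt{U/\kappa}$.

For a real $y$, put $s=\sqrt{k_a}(y-\hat\mu_a)$ and $s'=\sqrt{k_b}(y-\hat\mu_b)$. Regularity and $k_b\le\kappa\le e^\delta k_a$ give
$$s'\le e^{\delta/2}s^++5\delta\sqrt V.$$
If $s>s_0$, then $\Pr(\theta_a\ge y)\le\eta$. If $s\le s_0$, then
$$s'\le s^++7\delta\sqrt V<\sqrt{\alpha(V-w)}=\beta(k_b).$$
The strict inequality holds for small $\delta$ because $\alpha>2/\rho$ and $V-w\ge V/5$. In this case clipping does not affect $\Pr(\theta_b>y)$, and (2) gives
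$$\Pr(\theta_b>y)\ge Q(s^++7\delta\sqrt V)\ge e^{-V/10}e^{-\rho(s^+)^2/2}\ge e^{-V/10}\Pr(\theta_a\ge y).$$
Lemma A.2 and $p_a\ge4\eta$ now yield $p_b\ge e^{-V/10}p_a/4$.

On the other hand, $b$ fills a later batch in the window, so it ends the present batch with $K_b\le\kappa$. Combining this with (6),
$$K_b\le\kappa^{2/3}\big(4He^{-2V/3}\big)^{1/3}\le C\phi(k_a)e^{-2V/9}.$$
By (7) and (8), $p_b\le CUe^{-2V/9}p_a$. Since $V\ge U\ge U_0$, the two bounds on $p_b$ contradict each other.

*Step 2: the total decrease is at most $C\sqrt{U/\kappa}$.* Suppose that $J\ge2$. Consider the batch filled by $a=a_J$, and let $b=a_1$. Now $k_b>\kappa$ and $|u(k_b)|\le U+\ln(k_b/\kappa)$. Regularity therefore gives $\hat\mu_b\ge\mu_b-C\sqrt{U/\kappa}$.

The event $\theta_b<\hat\mu_b-s_0/\sqrt\kappa$ has probability at most $\eta<p_a$. So, with positive probability, $a$ is played while this event fails. Clipping and regularity ensure that $\theta_a\le\mu_a+C\sqrt{U/\kappa}$ always. Hence $\mu_b-\mu_a\le C\sqrt{U/\kappa}$.

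The two steps give $J\le1+C/\delta$. ∎

The second lemma treats much wider windows when $U$ is large compared with $\ln N$. Call a filled batch *terminal* if its filler satisfies
$$1\le k_a\Delta_a^2\le C_1u(k_a),$$
where $C_1$ is a large constant depending only on $\alpha$. After filling a terminal batch at level $u\ge U_0$, an arm has $k_a\Delta_a^2\ge e^{u/3}>C_1u\ge C_1u(k_a)$ forever. So there are at most $N$ terminal batches at levels $U_0$ or higher.

**Lemma C.2.** *Let $r=1$ and $U\ge\max\{U_0,\ln^3N\}$. The expected number of non-terminal batches filled at a level in $[U,5U/4]$ is at most $2+2NU^{-1/4}$.*

*Proof.* By (6), the filler of a batch in this window is played at least $ne^{-5U/6}=\kappa e^{U/6}$ times in it. So each such batch has at least this length, and there are at most $N$ of them.

Let $\zeta(k)=\max\{U,u(k)\}^{1/4}$, which is non-increasing in $k$. Let $\mathcal E$ be the event that all arms are balanced and that $|\xi_{a,k}|\le\zeta(k)$ for all $a$ and all $k\le T$. By Lemma A.1 and $\ln N\le U^{1/3}$, the event $\mathcal E$ fails with probability at most $Ne^{-\sqrt U/3}\le1/N$. Its failure contributes at most 1 to the expectation. Assume $\mathcal E$ from now on.

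Call $a$ a *contender* if $k_a\le\kappa$ and $\Delta_a\sqrt{k_a}\le2\zeta(k_a)$. An arm that is not a contender never becomes one.

*Batches that start with a contender.* List the contenders as $a_1,a_2,\dots$ in order of increasing count, and put $V=u(k_{a_1})\ge U$. We claim that
$$p_{a_j}\ge\tfrac12Q(5V^{1/4})^j\ge e^{-Cj\sqrt V}.\tag{9}$$
Let $k=k_{a_j}$, $z=\zeta(k)$ and $y=\mu_1+2z/\sqrt k$. Arm $a_j$ is played if the following independent events all occur.

- $Z_{a_j}>5z$. Then $\theta_{a_j}>y$, because $\hat\mu_{a_j}\ge\mu_1-3z/\sqrt k$ and $\beta(k)=\sqrt\alpha z^2>5z$.
- $Z_{a_i}\le-\zeta(k_{a_i})$ for each $i<j$. These arms then report at most $\mu_1$.
- $Z_b\le\zeta(k_b)$ for every other arm $b$. If $k_b\ge k$, this gives $\theta_b\le y$. If $k_b<k$, then $b$ is not a contender, and it gives $\theta_b\le\mu_1$.

The last event has probability at least $1-NQ(U^{1/4})\ge1/2$. This proves (9).

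Applying (6), (7) and (9) to $a_1$ gives $e^{-5U/6-C\sqrt V}\le16Ue^{-2V/3}$, which forces $V\le2U$. For $j\le U^{1/4}$, it follows that
$$Lp_{a_j}\ge\kappa e^{U/6-CU^{3/4}}>4U\kappa.$$
By (7), arm $a_j$ ends the batch with count above $\kappa$. Thus the batch removes either all contenders or at least $\lfloor U^{1/4}\rfloor$ of them. At most $1+2NU^{-1/4}$ batches in the window are of this kind.

*Batches that start without a contender.* Here $k_1>\kappa$, because $\Delta_1=0$. So $\theta_1\ge\mu_1-3\sqrt{U/\kappa}$, except with probability at most $Q(2\sqrt U)\le e^{-U}$.

By (8), the filler $a$ has $p_a\ge e^{-5U/6}/(4N)>e^{-U}$. Its sample never exceeds $\mu_a+(1+\sqrt\alpha)\sqrt{u(k_a)/k_a}$. Hence $k_a\Delta_a^2\le C_1u(k_a)$. Since $a$ is not a contender, we also have $k_a\Delta_a^2\ge1$. The batch is terminal. ∎

**Completing the proof of Theorem 4.2.** Let $U_*=\max\{U_0,5w/4\}$. A batch filled at a level below $U_*$ has length at least $He^{-2U_*/3}$. So there are at most $CNe^{-w/6}$ such batches.

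All levels are at most $\ln H\le2\ln T$. Summing Lemma C.1 over windows of width $\delta$ above $U_*$ gives $\mathbb EM=O(Nr^{-c}+\log T)$.

For $r=1$, use Lemma C.1 only up to the level $U_1=\max\{U_0,\ln^3N\}$. These levels contribute $O(N+U_1)=O(N)$ batches. Above $U_1$, apply Lemma C.2 with $U=(5/4)^iU_1$. There are $O(\log\log T)$ such windows, and the terms $U^{-1/4}$ have a bounded sum. Adding the terminal batches gives $\mathbb EM=O(N+\log\log T)$. ∎

## D Proof of Theorem 6.1

The number of batches is $O(\log T)+T/L=O(\log^3T)$. For the regret we may assume that $T$ exceeds a large constant, since $\mathcal R(T)\le T\sum_a\Delta_a$.

We use the notation of Appendix C with $H=n$, except that $L$ is now the maximal batch length from Section 6. Except with probability $2/T^2$, the table satisfies $|\xi_{a,k}|\le\lambda$ for all $a$ and all $k\le T$. The exception costs at most $\sum_a\Delta_a$, and all expectations below are restricted to the other tables. For those tables,
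$$\mu_a-3\lambda/\sqrt{k_a}\le f_a\le\mu_a-\lambda/\sqrt{k_a}.\tag{10}$$

Split the regret of a round $t>N$ as
$$\Delta_{a(t)}\le3D+x_0+(\Theta_t-\mu_{a(t)}-x_0)^++(\mu_1-3D-\Theta_t)^+ .$$
The first two terms contribute $O(\sqrt{NT})$ in total.

Call a round with $k_a(t)\in I_j$ *early* for $(a,j)$ if $K_a(t-1)<2^{j+1}$, and *late* otherwise. This is determined before the round is played. Arm $a$ is played in at most $2^j$ early rounds. The late rounds form the remainder of the batch that contains the last early round.

**Overestimation.** By (10), the third term vanishes unless the played arm is awake. By (4), early rounds contribute $O(N\sqrt n)$.

For each $(a,j)$, arm $a$ is awake in at most $L\epsilon_{2^{j+1}}$ late rounds in expectation. Each costs at most $C\lambda2^{-j/2}$. So late rounds contribute at most
$$CN\ln T\cdot\frac{L\ell\lambda}{\sqrt{NT}}=O(\sqrt{NT}).$$

**Underestimation.** Let $y_t=\min_a(\Delta_a+3\lambda/\sqrt{k_a(t)})$, which is non-increasing in $t$. By (10),
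$$\mu_1-\Theta_t\le y_t\le3\lambda/\sqrt{k_1(t)}.$$
The fourth term therefore vanishes unless $y_t>3D$. Call such rounds *live*. They form an initial segment of the rounds after the first batch.

Let $\pi_t$ be the conditional probability that all arms other than arm 1 report less than $\mu_1-D$. Suppose that $k_1(t)\in I_j$. Then the conditional cost of the round is at most $3\lambda2^{-j/2}\pi_t$.

Arm 1 reports at least $\mu_1-D$ whenever it is awake and its unclipped sample exceeds $\mu_1$. Hence $p_1(t)\ge\pi_t\epsilon_{2^j}Q(Y_j)$. Since $\rho<1$, Lemma A.1 and (2) give $\mathbb E[1/Q(Y_j)]\le C$. Therefore
$$\mathbb E\sum_{t\text{ early for }(1,j)}\pi_t\le C\,2^j/\epsilon_{2^j}.\tag{11}$$
The total cost of early rounds is thus at most a constant times
$$\lambda\sum_j\frac{2^{j/2}}{\epsilon_{2^j}}\le C\lambda\sqrt T+\frac{C\lambda\ln T}{\ell}\sqrt{NT}=O(\sqrt{NT}),\tag{12}$$
where we used $N\ge\ln T$.

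It remains to treat the late rounds of arm 1. If $N>L$, they cost at most $C\lambda L\le C\lambda\sqrt{NL}=O(\sqrt{NT})$. So suppose that $N\le L$.

In a live round, (10) gives $f_a\le\mu_1-y_t/3<\mu_1-D$ for every $a$. If also $t\le N+L\le2L$, the Cauchy–Schwarz inequality gives
$$\pi_t\ge1-\sum_a\epsilon_{k_a}\ge1-\ell\sqrt{t/T}\ge\tfrac12 .$$
Let $\sigma_j$ be the number of live rounds $t\le N+L$ that are early for $(1,j)$. By (11), $\mathbb E\sigma_j\le C2^j/\epsilon_{2^j}$.

Let $s_j$ be the smaller of $L$ and the number of live rounds with $k_1(t)<2^{j+1}$, and set $s_{-1}=0$. At most $s_j$ live rounds are late for $(1,j)$. The batch containing round $N+s$ closes by round $N+5s/4$, so
$$s_j\le\tfrac54(s_{j-1}+\sigma_j).$$
Since $5/4<\sqrt2$, this recursion gives $\sum_j2^{-j/2}s_j\le C\sum_j2^{-j/2}\sigma_j$. The late rounds cost at most $3\lambda\,\mathbb E\sum_j2^{-j/2}s_j$, which is $O(\sqrt{NT})$ by (12). ∎
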